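\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times,fullpage,algorithm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vbl}{\mathrm{vbl}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\eps}{\varepsilon}

\title{A Dynamic Lov\'asz Local Lemma with a Single Expected Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lov\'asz Local Lemma gives an assignment to independent variables that avoids a family of bad events whenever $ep(d+1)\le 1$. Here $p$ bounds the probability of an event and $d$ bounds the number of other events with which it shares variables. We show that under this same criterion, such an assignment can be maintained while an oblivious adversary inserts and deletes events, with at most \emph{a single adjustment} per change in expectation. An adjustment rewrites the variables of one event. The bound is not amortized, it depends neither on $d$ nor on the number of events, and the algorithm is \emph{history independent}. Earlier dynamic algorithms either gave amortized bounds or assumed a polynomially stronger criterion. Under Shearer's criterion with slack $\eps$, our bound is $1/\eps$.

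With any constant slack, a variant of the algorithm recovers from each change in $O(1)$ expected rounds, in a synchronous network with unbounded messages. With constant slack in the symmetric criterion it makes $O(p)$ expected adjustments, which is optimal. We do not bound computation time.

The algorithm runs random greedy, once, on the graph of all resampling steps that a Moser--Tardos execution could take, each bundled with its causal past. As applications, we maintain hypergraph colorings, star colorings, nonrepetitive colorings and acyclic edge colorings with one expected recoloring per edge change, using palettes of the order given by the local lemma.
\end{abstract}

\section{Introduction}

Many tasks in a network amount to choosing values that satisfy a collection of constraints, and the constraints change as the network does. One would like a solution to survive each change nearly intact. Censor-Hillel, Haramaty and Karnin~\cite{CHK} showed that a maximal independent set (MIS) can do so. The greedy MIS under a random order changes at only one node per topology change, in expectation and whatever the degrees. It is also history independent: it carries no trace of the sequence of changes that produced the graph. They asked which further tasks can be treated in this way.

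An MIS can be built greedily, whereas a partial solution of a general constraint problem may have no extension. The main general tool for such problems is the Lov\'asz Local Lemma (LLL)~\cite{EL}. In its variable model, there are independent random variables and $n$ bad events. Each event has probability at most $p$ and shares variables with at most $d$ other events. If $ep(d+1)\le1$, then some assignment avoids all the events, and the resampling algorithm of Moser and Tardos~\cite{MT} finds one. The constant $e$ cannot be lowered, even for CNF formulas~\cite{GST}. The lemma is central to distributed complexity theory~\cite{CP}, and solving it from scratch takes $\Omega(\log\log n)$ rounds~\cite{BFH}.

In this paper we show that the single adjustment guarantee extends from MIS to the variable model of the local lemma, with no strengthening of the criterion $ep(d+1)\le1$. Thus the classical condition for the existence of a solution already allows the solutions of all instances to be chosen so that neighboring instances receive nearly the same solution.

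\subsection{Our Contribution}

A change inserts or deletes an event. It costs $s$ \emph{adjustments} if the variables whose values change are covered by $s$ events. Section~\ref{sec:model} gives the full definitions, including that of Shearer's criterion, the most general form of the lemma in terms of probabilities and a dependency graph. Our main result is the following.

\begin{thm}\label{thm:main}
There is a history independent algorithm that maintains a solution of an LLL instance in the variable model against an oblivious adversary. For every change, its expected number of adjustments is at most
\begin{enumerate}
\item[(a)] $1$, if the instances satisfy $ep(d+1)\le1$;
\item[(b)] $e(1+1/\eps)\,p$, if they satisfy $(1+\eps)\,ep(d+1)\le1$;
\item[(c)] $1/\eps$, if they satisfy Shearer's criterion with slack $\eps>0$.
\end{enumerate}
Bound (c) also holds for a change that inserts, or deletes, any number of events that share a variable.
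\end{thm}

\textbf{The Challenge:} A natural plan is to fix the randomness of the Moser--Tardos algorithm and compare its executions on the old and new instances. The usual analysis of one execution rests on the fact that a resampled value is never seen again. With two executions, an unlikely value that one of them has discarded may still be present in the other. Moreover, when $pd^2$ is large, the violated events can form a huge connected set, along which a disagreement may spread. A comparison that proceeds round by round loses a power of $d$ in each round, and needs a polynomially smaller $p$ to pay for it.

We avoid rounds altogether. Take every resampling step that \emph{some} execution could perform with the given randomness, together with the steps that must precede it, and call this a \emph{pyramid}. Haeupler and Harris~\cite{HH} showed that any MIS in a conflict graph on the pyramids yields a solution. We use the random greedy MIS. Inserting an event only adds vertices to the conflict graph, and random greedy does not amplify the addition of vertices, on any graph. The correlations between pyramids therefore play no role, and it suffices to bound the expected number of new ones. This number is a logarithmic derivative of a ratio of independence polynomials, and convexity bounds it by $1/\eps$.

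\textbf{Distributed Implementation:} A pyramid may stretch far across the network, so few adjustments need not mean few rounds. We bias the random order in favor of large pyramids, which makes them hard to disturb. With any constant slack, this gives $O(1)$ expected rounds per insertion or abrupt deletion, independently of $n$ and $d$, when messages are unbounded (Theorem~\ref{thm:dist}). We prove no bound on message length or on computation time.

\textbf{Lower Bounds:} For constant $\eps$, bound (b) is optimal up to a constant factor, even among algorithms that are not history independent. Let $x$ be uniform on $1/p$ values. At any moment, the algorithm gives $x$ some particular value with probability at least $p$. The adversary can find this value without seeing the coins, and insert the event that $x$ takes it.

The slack in (c) cannot be dropped. Take fair bits $x_1,\dots,x_m,y_1,\dots,y_m$ with $m\ge2$, and let $u\le v$ denote the constraint whose bad event is $\{u=1,v=0\}$. Impose $x_1\le\dots\le x_m$ and $y_1\le\dots\le y_m$. Adding $x_m\le y_1$ and $y_m\le x_1$ forces $x_i=y_i$ for all $i$. Adding instead $x_m\le \bar y_m$ and $\bar y_1\le x_1$ forces $x_i\neq y_i$ for all $i$. Four changes lead from one instance to the other, so one of them costs at least $m/8$ expected adjustments. Yet Shearer's criterion holds throughout. Indeed, events that share a variable are mutually exclusive, so by inclusion--exclusion each polynomial $Z_\cS$ of Section~\ref{sec:model} equals the probability of avoiding $\cS$, which is positive.

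\textbf{Coloring with Few Colors:} In many coloring problems, strengthening the criterion polynomially inflates the palette polynomially, and one edge may take part in an unbounded number of events. Our bound handles both difficulties. For maximum degree at most $\Delta$, we obtain one expected recoloring per edge change for coloring $k$-uniform hypergraphs with $O(\Delta^{1/(k-1)})$ colors, star coloring with $O(\Delta^{3/2})$ colors, nonrepetitive coloring with $O(\Delta^2)$ colors, and acyclic edge coloring with $O(\Delta)$ colors (Section~\ref{sec:hi}).

\textbf{History Independence:} The most obvious history independent output is a sample from the product distribution conditioned on avoiding all events. Maintaining this distribution can require unboundedly many adjustments when $pd^2$ is a large constant (Claim~\ref{clm:gibbs}). A different distribution is therefore necessary for Theorem~\ref{thm:main}.

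\subsection{Related Work}

\textbf{Dynamic LLL:} Haeupler, Mitrovi\'c, Ramachandran, Sheu and Tarjan~\cite{HMRST} continue to resample from the current assignment after each change. Under general criteria with constant slack they obtain $\tilde O(1)$ amortized resamplings, even against an adaptive adversary. Their output depends on the history. Ghaffari and Peng~\cite{GP} maintain an execution of the algorithm of~\cite{CPS} with fixed randomness. Their bounds hold in expectation for each change, under the criterion $p=O(d^{-4})$ in the symmetric case. Dynamic samplers~\cite{FVY,LWYZZ} maintain the conditional distribution, and so are subject to Claim~\ref{clm:gibbs}. All of these algorithms come with bounds on update time, which ours does not.

\textbf{Static distributed LLL:} Under the classical criterion with constant slack, $O(\log^2 n)$ rounds suffice~\cite{MT}, with improvements for small $d$ in~\cite{CPS}. Under a polynomial criterion, $\mathrm{poly}(\log\log n)$ rounds suffice~\cite{FGHMN}.

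\textbf{Random greedy:} Lemma~\ref{lem:greedy} is a weighted form of the main theorem of~\cite{CHK}, for a set of changed vertices. Its proof is in the style of the martingale analyses of Dalirrooyfard, Makarychev and Mitrovi\'c~\cite{DMM24,DMM26}. Batches of changes are also analyzed in~\cite{BBDFL}. The idea of storing the time at which a vertex is eliminated, used in Section~\ref{sec:dist}, comes from sequential dynamic MIS algorithms~\cite{BDHSS,CZ}.

\textbf{Witness structures:} The reduction from the LLL to one MIS computation (Lemma~\ref{lem:hh}) is due to Haeupler and Harris~\cite{HH}, who used it for a parallel algorithm. Our pyramids are their single-sink witness DAGs. Lemma~\ref{lem:heaps} is the inversion formula for heaps~\cite{CF,Vie}, whose role in the LLL was identified by Kolipaka and Szegedy~\cite{KS}. A convexity argument like that of Lemma~\ref{lem:count} was used by Harvey, Srivastava and Vondr\'ak~\cite{HSV} to approximate the independence polynomial. We include proofs of all these lemmas. What is new here is that together they give stable solutions, as well as the use of a biased order to control costs and rounds.

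\section{The Dynamic Local Lemma}\label{sec:model}

We are given mutually independent random variables. An \emph{event} $B$ is determined by a finite nonempty set $\vbl(B)$ of them, and has probability $p_B$. An \emph{instance} is a finite set $\cB$ of events, and a \emph{solution} is an assignment under which none of them holds. Two events are adjacent in the \emph{dependency graph} if they share a variable. We write $\Gamma(B)$ for the set consisting of $B$ and its neighbors. The symmetric criteria refer to bounds $p_B\le p$ and $|\Gamma(B)|\le d+1$.

For a nonnegative vector $q=(q_B)$ and a set $\cS\subseteq\cB$, let
\[
Z_\cS(q)=\sum_{I\subseteq\cS\text{ independent}}(-1)^{|I|}\prod_{B\in I}q_B .
\]
The vector $q$ satisfies \emph{Shearer's criterion}~\cite{She} if $Z_\cS(q)>0$ for all $\cS\subseteq\cB$. An instance satisfies it \emph{with slack $\eps$} if the vector $((1+\eps)p_B)$ does. An independent set contains at most one member of a clique, so for every clique $\cK\subseteq\cS$,
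\begin{equation}\label{eq:rec}
Z_\cS=Z_{\cS\setminus\cK}-\sum_{A\in\cK}q_A\,Z_{\cS\setminus\Gamma(A)} .
\end{equation}

The instance starts empty and undergoes insertions and deletions of events. The adversary is \emph{oblivious}, meaning that the sequence of changes is fixed before the algorithm tosses its coins. The \emph{adjustment complexity} of a change is the least number of events, from the old or the new instance, that cover all variables whose values change. If events have positive costs $c_B$, the \emph{adjustment cost} is the least total cost of such a cover. For $c_B=|\vbl(B)|$, it is an upper bound on the number of changed variables. All expectations are over the coins of the algorithm, and refer to a single arbitrary change.

In the distributed setting the network is the dependency graph, as in~\cite{CPS}, and each node outputs the values of its variables. Rounds are synchronous, and messages and local computation are unbounded. Each node has private randomness, and each variable carries a random string that is available to the nodes that depend on it. As in~\cite{CHK}, a change occurs only when the system is \emph{stable}, that is, when the outputs form a solution and no messages are in transit. An inserted node and its neighbors are notified of the insertion. Deletions are \emph{abrupt}: the neighbors are notified, but the deleted node sends nothing. The \emph{round complexity} of a change is the number of rounds until the system is stable again.

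\section{A Template for Maintaining a Solution}\label{sec:template}

We first describe the solution that we maintain, without reference to communication. As in~\cite{MT}, we draw a table $R$ whose entry $R(x,i)$, for each variable $x$ and integer $i\ge0$, is an independent copy of $x$. The pair $(x,i)$ is a \emph{cell} in column $x$. A \emph{step} consists of an event $B$ and one cell in each column $x\in\vbl(B)$. The step \emph{occupies} these cells, and it is \emph{true} if $B$ holds on their entries. One step is \emph{directly below} another if it occupies a lower cell in a common column.

\begin{defn}
A \emph{heap} is a finite set of steps such that (1) no two steps occupy the same cell, (2) the occupied cells of each column form an initial segment, and (3) the relation ``directly below'' has no cycle. A heap is partially ordered by the transitive closure of this relation. It is a \emph{pyramid} if it has exactly one maximal step, and it is \emph{valid} if all its steps are true.
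\end{defn}

We write $|\gamma|$ for the number of steps of a pyramid $\gamma$, and $\tp(\gamma)$ for the event of its maximal step. The \emph{weight} $w_q(H)$ of a heap is the product of $q_B$ over its steps, and $w(H)$ denotes the weight for $q_B=p_B$. Since the steps read disjoint cells,
\begin{equation}\label{eq:valid}
\Pr[H\text{ is valid}]=w(H).
\end{equation}

Let $h_x(H)$ be the number of cells that $H$ occupies in column $x$. The heap $H\cdot H'$ is obtained by placing $H'$ on $H$, that is, by raising the cells of $H'$ in each column $x$ by $h_x(H)$. We identify an event with the heap that has one step of that event. The following facts are immediate from the definition.
\begin{itemize}
\item A subset $G$ of a heap $H$ is a heap if and only if it is downward closed. In that case $H=G\cdot H'$ for a unique heap $H'$.
\item For a step $s\in H$, the set $H_s$ of steps at or below $s$ is a pyramid.
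\item The pyramids with top $B$ are exactly the heaps $H\cdot B$ in which all maximal steps of $H$ have events in $\Gamma(B)$. Here $H$ may be empty.
\end{itemize}

Two pyramids \emph{conflict} if some cell is occupied by one step in the first and by a different step in the second. The \emph{conflict graph} $G(\cB)$ has as vertices the valid pyramids whose events all lie in $\cB$, with an edge between each conflicting pair. Under Shearer's criterion it is finite almost surely, by~\eqref{eq:valid} and Lemma~\ref{lem:heaps} below.

Each pyramid has a \emph{rate} $\lambda(\gamma)>0$, which does not depend on the instance, and an independent exponential \emph{clock} $t_\gamma$ of that rate. One pyramid is \emph{earlier} than another if its clock is smaller. Equal rates give a uniformly random order. Note that a pyramid may be earlier than the pyramids that it contains. The template appears in Algorithm~\ref{alg:template}.

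\begin{algorithm}[h]
\caption{A template for the dynamic local lemma.}\label{alg:template}
The table $R$ and the clocks are fixed once and for all.\\
\emph{Invariant:} A vertex of $G(\cB)$ is in $M$ exactly when none of its earlier neighbors is in $M$.\\
\emph{Output:} Variable $x$ has the value $R(x,h_x)$, where $h_x=|\{\gamma\in M: x\in\vbl(\tp(\gamma))\}|$.\\
When a set $\cK$ of events is inserted or deleted:\\
1. Add or remove the valid pyramids that use an event of $\cK$.\\
2. In order of increasing clocks, correct the membership in $M$ of each pyramid that violates the invariant.\\
3. Update the outputs.
\end{algorithm}

For a clique $\cK\subseteq\cB$ and a vector $q$ that satisfies Shearer's criterion, define
\[
a_\cK(q)=1-\frac{Z_\cB(q)}{Z_{\cB\setminus\cK}(q)} .
\]
By~\eqref{eq:rec}, we have $0\le a_\cK(q)<1$. Theorem~\ref{thm:main} will follow from the next statement.

\begin{thm}\label{thm:general}
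Let $\cK$ be a clique in the dependency graph of $\cB$, let $c_B>0$ be costs, and let $\eps>0$. Suppose that $q_B=(1+\eps c_B)p_B$ satisfies Shearer's criterion. With rates $\lambda(\gamma)=c_{\tp(\gamma)}$, Algorithm~\ref{alg:template} almost surely outputs solutions of $\cB$ and of $\cB\setminus\cK$, and the expected adjustment cost of passing between them is at most $a_\cK(q)/\eps$.
\end{thm}

\paragraph{Outline of the proof:} Lemma~\ref{lem:hh} shows that the output is a solution. Lemma~\ref{lem:greedy} shows that, on any graph, the expected total rate of the vertices influenced by a change equals the total rate of the added or removed vertices. We apply it with the table fixed. Averaging over the table then leaves a sum of weights of pyramids, which Lemmas~\ref{lem:heaps} and~\ref{lem:count} evaluate.

\begin{lem}[Haeupler and Harris~\cite{HH}]\label{lem:hh}
If $G(\cB)$ is finite and $M$ is any MIS of it, then the output defined by $M$ is a solution of $\cB$.
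\end{lem}
\begin{proof}
Let $H$ be the union of the pyramids in $M$. It satisfies condition (1) of a heap because they do not conflict, and it clearly satisfies (2). If a step of $H$ is directly below a step of $\gamma\in M$, then it belongs to $\gamma$, by (1) for $H$ and (2) for $\gamma$. Hence a cycle that meets $\gamma$ would lie inside $\gamma$. This gives (3), so $H$ is a valid heap.

Each $\gamma\in M$ is downward closed in $H$, and so equals $H_s$ for its maximal step $s$. Conversely, each $H_s$ is a valid pyramid that conflicts with no member of $M$, and so belongs to $M$ by maximality. Thus $s\mapsto H_s$ is a bijection from $H$ to $M$, and $h_x=h_x(H)$ for all $x$.

Suppose that $B\in\cB$ holds under the output. Then $H\cdot B$ is valid. If $s$ is its new step, then $(H\cdot B)_s$ is a valid pyramid outside $M$ that conflicts with no member of $M$. This contradicts maximality.
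\end{proof}

Next, consider any finite graph $G$ with rates and clocks, and a set $N$ of its vertices. To compare the greedy MIS of $G$ with that of $G-N$, we label the vertices. Initially those in $N$ are \emph{uncertain} and the others are \emph{clean}. We then process each vertex $v$ in order of increasing clocks:
\begin{itemize}
\item If $v$ is clean, it becomes \emph{sure}, and all its unprocessed neighbors become \emph{dead}.
\item If $v$ is uncertain, it joins the \emph{influenced set} $S$, and its unprocessed clean neighbors become uncertain.
\item If $v$ is dead, nothing happens.
\end{itemize}
In the end every vertex is sure, dead, or in $S$. Let $U$ be the set of vertices that were uncertain at some time, so that $N\cup S\subseteq U$. For a set of vertices, $\lambda(\cdot)$ denotes the sum of their rates.

\begin{lem}\label{lem:greedy}
The greedy MIS of $G$ and that of $G-N$ both contain every sure vertex and no dead vertex. In particular, they differ only within $S$. Moreover, for every $z>0$,
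\[
\E[\lambda(S)]=\lambda(N)\qquad\text{and}\qquad \Pr\bigl[\exists v\in U:\lambda(v)\ge z\bigr]\le\lambda(N)/z .
\]
\end{lem}
\begin{proof}
A dead vertex has an earlier sure neighbor. A sure vertex lies outside $N$, and all its earlier neighbors are dead, since otherwise it would not have stayed clean. The first assertion follows by induction along the order.

At any point of the process, let $Y$ be the total rate of the vertices that are already in $S$ or are unprocessed and uncertain. Let $L$ be the total rate of all unprocessed vertices. Exponential clocks are memoryless, so given the order so far, an unprocessed vertex $v$ comes next with probability $\lambda(v)/L$.

Processing an uncertain vertex increases $Y$ by the total rate of its unprocessed clean neighbors. Processing a clean vertex decreases $Y$ by the total rate of its unprocessed uncertain neighbors. The expected change of $Y$ is therefore a sum over the edges between an uncertain vertex $u$ and a clean vertex $v$, both unprocessed. Each such edge contributes
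\[
\frac{\lambda(u)}{L}\,\lambda(v)-\frac{\lambda(v)}{L}\,\lambda(u)=0 .
\]
So $Y$ is a nonnegative martingale that starts at $\lambda(N)$ and ends at $\lambda(S)$. When $v$ first becomes uncertain we have $Y\ge\lambda(v)$, and Doob's maximal inequality gives the last assertion.
\end{proof}

We turn to counting. Let $W(\cS,\cT)$ be the sum of $w_q(H)$ over the heaps $H$ with events in $\cS$ whose maximal steps all have events in $\cT$. The empty heap is included, with weight $1$. Let $W(\cS)=W(\cS,\cS)$.

\begin{lem}[\cite{CF,Vie,KS}]\label{lem:heaps}
If $q^*$ satisfies Shearer's criterion and $0\le q\le q^*$, then $q$ satisfies it too, and $W(\cS,\cT)=Z_{\cS\setminus\cT}(q)/Z_\cS(q)$ for all $\cS,\cT\subseteq\cB$. In particular, $W(\cS)=1/Z_\cS(q)$.
\end{lem}
\begin{proof}
Split a heap into the downward closure of its steps with events in $\cT$, and the rest. This is a bijection, which shows that
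\begin{equation}\label{eq:split}
W(\cS)=W(\cS,\cT)\,W(\cS\setminus\cT).
\end{equation}
It thus suffices to prove that $Z_\cS>0$ and $W(\cS)=1/Z_\cS$. We do so by induction on $|\cS|$, for all $q\le q^*$ at once. The empty set is trivial.

Let $B\in\cS$. The steps of $B$ in a heap are totally ordered. Cutting at their downward closures writes each heap counted by $W(\cS,\{B\})$ uniquely as a product of pyramids, each of which has $B$ at its top and nowhere else. Hence $W(\cS,\{B\})=\sum_{j\ge0}b^j$, where
\[
b=q_B\,W(\cS\setminus\{B\},\Gamma(B))=q_B\,\frac{Z_{\cS\setminus\Gamma(B)}}{Z_{\cS\setminus\{B\}}}=1-\frac{Z_\cS}{Z_{\cS\setminus\{B\}}},
\]
by~\eqref{eq:split}, the induction hypothesis and~\eqref{eq:rec}. The last expression shows that $b<1$ at $q^*$, and the first shows that $b$ is nondecreasing in $q$. So $b<1$ at $q$ as well. Therefore $Z_\cS>0$, and $W(\cS)=W(\cS\setminus\{B\})/(1-b)=1/Z_\cS$.
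\end{proof}

\begin{lem}\label{lem:count}
Let $\cK\subseteq\cB$ be a clique, and let $P_\cK$ be the set of all pyramids with events in $\cB$ that use an event of $\cK$. Let $r$ be a nonnegative vector such that $q_B=(1+\eps c_B)r_B$ satisfies Shearer's criterion. Then
\[
\sum_{\gamma\in P_\cK}c_{\tp(\gamma)}\,w_r(\gamma)\le a_\cK(q)/\eps .
\]
Also, $a_\cK$ is nondecreasing on the vectors that satisfy Shearer's criterion.
\end{lem}
\begin{proof}
For $0\le s\le\eps$, let $r(s)$ have entries $(1+sc_B)r_B$, and let $a(s)=a_\cK(r(s))$. By Lemma~\ref{lem:heaps}, the pyramids with events in $\cS$ and top $B\in\cS$ have total weight
\[
r_B\,\frac{Z_{\cS\setminus\Gamma(B)}(r)}{Z_\cS(r)}=-r_B\,\frac{\partial}{\partial r_B}\ln Z_\cS(r).
\]
Multiplying by $c_B$ and summing over $B\in\cS$ gives $-\frac{d}{ds}\ln Z_\cS(r(s))$ at $s=0$. We subtract the case $\cS=\cB\setminus\cK$ from the case $\cS=\cB$ and obtain
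\[
\sum_{\gamma\in P_\cK}c_{\tp(\gamma)}\,w_r(\gamma)=-\frac{d}{ds}\ln\bigl(1-a(s)\bigr)\Big|_{s=0}=\frac{a'(0)}{1-a(0)} .
\]
By~\eqref{eq:rec} and Lemma~\ref{lem:heaps}, every vector $q$ that satisfies Shearer's criterion has
\[
a_\cK(q)=\sum_{A\in\cK}q_A\,W(\cB\setminus\cK,\Gamma(A)).
\]
This is a convergent power series in $q$ with nonnegative coefficients. Hence $a_\cK$ is nondecreasing, and $a(s)$ is convex on $[0,\eps]$. Since $a(\eps)<1$, we conclude that
\[
\eps\,a'(0)\le a(\eps)-a(0)\le a(\eps)\bigl(1-a(0)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The outputs are solutions by Lemma~\ref{lem:hh}. Fix the table, and let $N$ be the set of valid pyramids in $P_\cK$. Validity, conflicts and clocks are defined without reference to the instance, so $G(\cB\setminus\cK)=G(\cB)-N$. By Lemma~\ref{lem:greedy}, the count $h_x$ can change only if $x\in\vbl(\tp(\gamma))$ for some $\gamma\in S$. The adjustment cost is thus at most $\lambda(S)$, whose expectation over the clocks is $\lambda(N)$. Averaging over the table, and using~\eqref{eq:valid} and Lemma~\ref{lem:count}, we get
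\[
\E[\lambda(N)]=\sum_{\gamma\in P_\cK}c_{\tp(\gamma)}\,w(\gamma)\le a_\cK(q)/\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use unit costs and rates, so that the algorithm does not depend on $p$, $d$ or $\eps$. Its output is determined by the current instance, the table and the clocks, and so it is history independent. Part (c) follows from Theorem~\ref{thm:general}, as $a_\cK(q)<1$.

For the other parts we use the standard inductions behind the local lemma~\cite{She}. Let $q_B=(1+\eps)p_B$ and $\alpha(B,\cS)=1-Z_\cS(q)/Z_{\cS\setminus\{B\}}(q)$, so that $a_{\{B\}}(q)=\alpha(B,\cB)$. Let $C_1,\dots,C_\ell$ be the neighbors of $B$ in $\cS$, and let $\cS_j=\cS\setminus\{B,C_1,\dots,C_{j-1}\}$. If $Z$ is positive on the proper subsets of $\cS$, then~\eqref{eq:rec} and telescoping give
\begin{equation}\label{eq:alpha}
\alpha(B,\cS)=q_B\prod_{j=1}^{\ell}\frac1{1-\alpha(C_j,\cS_j)} .
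\end{equation}
An induction on $|\cS|$ that shows $\alpha<1$ therefore also proves Shearer's criterion for $q$.

(b) We claim that $\alpha(B,\cS)\le e(1+\eps)p\le1/(d+1)$. By induction, the product in~\eqref{eq:alpha} is empty or at most $(1+1/d)^d$, so it is smaller than $e$. This proves the claim and shows that $\alpha<1$. Theorem~\ref{thm:general} now gives the bound $e(1+\eps)p/\eps$.

(a) If $d\le1$, take $\eps=1$. Each component is a clique whose entries $q_B$ sum to at most $2/e<1$, so part (c) applies. If $d\ge2$, take $\eps=1/(d-1)$. We use the inequality
\[
e\,(1+1/d)(1-1/d)^d\ge1 .
\]
For $d=2$ the left side is $3e/8>1$. For $u=1/d\le1/3$, its logarithm is at least $(u-u^2/2)-(u/2+u^2/2)>0$. Together with $ep(d+1)\le1$, the inequality gives $q_B\le(d-1)^{d-1}/d^d$.

We claim that $\alpha(B,\cS)<1/d$ when $\ell\le d-1$, and that $\alpha(B,\cS)<1/(d-1)$ always. Each $C_j$ has at most $d-1$ neighbors in $\cS_j$, so by induction each factor of the product in~\eqref{eq:alpha} is smaller than $d/(d-1)$. Both claims follow. Hence $a_{\{B\}}(q)<\eps$, and Theorem~\ref{thm:general} gives the bound $1$.
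\end{proof}

\section{A Constant Round Implementation}\label{sec:dist}

Two difficulties arise in implementing the template in a network. First, updating a pyramid takes time proportional to its size, and the influenced pyramids might be much larger than typical ones. Second, even a pyramid outside $S$ may need time to find out that it is unaffected. The two bounds of Lemma~\ref{lem:greedy} deal with these difficulties, once we choose the rates
\[
\lambda(\gamma)=|\gamma|^2 .
\]

\begin{thm}\label{thm:dist}
Let $0<\eps\le1$, and suppose that all instances satisfy Shearer's criterion with slack $\eps$. In the model of Section~\ref{sec:model} (synchronous rounds, unbounded messages, oblivious adversary), there is a history independent algorithm that handles each insertion or abrupt deletion of an event with $O(\eps^{-3})$ rounds and adjustments in expectation. If $(1+\eps)\,ep(d+1)\le1$, it takes $O(1+p\eps^{-3})$ rounds and $O(p\eps^{-3})$ adjustments in expectation. The hidden constants are absolute.
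\end{thm}

In the symmetric case, an adjustment is visible to at most $d+1$ nodes. So the expected number of nodes whose output changes, which is the measure used in~\cite{CHK}, is also $O(\eps^{-3})$.

\subsection{The Protocol}

The \emph{elimination time} $\tau_\gamma$ of a valid pyramid is the minimum of $t_\gamma$ and the clocks of the members of $M$ that conflict with $\gamma$. Thus $\gamma\in M$ exactly when $\tau_\gamma=t_\gamma$. The \emph{record} of $\gamma$ is the triple $(\gamma,t_\gamma,\tau_\gamma)$. It is owned by the node $\tp(\gamma)$, called the \emph{host}, whose randomness supplies the clock.

In a stable state, every event of $\gamma$ and every neighbor of such an event holds a copy of the record. Each node can then compute its output. Also, if $\delta$ conflicts with $\gamma$, then some event of $\gamma$ holds a copy of the record of $\delta$. The events of $\gamma$ induce a connected subgraph, so the host can reach all holders within $|\gamma|$ rounds.

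Algorithm~\ref{alg:protocol} restores this state after a change at node $A$. Records carry time stamps, and a node keeps the latest version it has received. An absent record counts as a nonmember of $M$. All pyramids are \emph{asleep} when a change occurs. To arrange this without communication, messages and marks of being awake are tagged with the round of the change, and marks from older changes are ignored.

\begin{algorithm}[h]
\caption{The protocol for a change at node $A$.}\label{alg:protocol}
\begin{enumerate}
\item \emph{Insertion.} Node $A$ first obtains its copies from its neighbors. The following rule is then run by $B=A$, and by any node $B$ that learns of a new pyramid. For each set, possibly empty, of pairwise nonconflicting known pyramids with tops in $\Gamma(B)$, let $H$ be their union. If $H\cdot B$ is valid and has no record, then $B$ creates and distributes its record with $\tau=0$. The new pyramid is awake.
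\item \emph{Deletion.} The former neighbors of $A$ erase the records of pyramids that use $A$. Each erasure is flooded through the remaining events of the pyramid, and to their neighbors.
\item \emph{Waking.} Suppose that an event of a sleeping pyramid $\gamma$ sees a change in the membership of a conflicting pyramid $\delta$ with $t_\delta\le\tau_\gamma$. It tells the host, and $\gamma$ wakes.
\item \emph{Recomputation.} The host of an awake pyramid $\gamma$ asks each event of $\gamma$ for a report, and for a new report whenever the answer changes. The report is the least clock of an earlier conflicting pyramid that is a member according to that event's copies, or $\infty$ if there is none. Once all events have reported, the host keeps $\tau_\gamma$ equal to the minimum of $t_\gamma$ and the latest reports. It distributes the record whenever it changes.
\end{enumerate}
\end{algorithm}

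\subsection{Analysis}

Let $\cB$ be the larger of the two instances, and let $N$ be the set of its valid pyramids that use $A$. We use the labels and the sets $S$ and $U$ of Lemma~\ref{lem:greedy} for $G(\cB)$ and $N$. Let $m$ be the largest size of a pyramid in $U$, with $m=0$ if $U$ is empty.

\begin{lem}\label{lem:wake}
Only pyramids in $S$ ever change their membership, and only pyramids in $U$ are ever awake.
\end{lem}
\begin{proof}
We show by induction on time that all records and copies show sure pyramids as members and dead pyramids as nonmembers. This holds before the change by Lemma~\ref{lem:greedy}. A new pyramid is not sure, and it starts as a nonmember. Consider a recomputation for $\gamma$. If $\gamma$ is sure, then all its earlier neighbors are dead, so all reports are $\infty$ and $\gamma$ stays a member. If $\gamma$ is dead, then it has an earlier sure neighbor. That neighbor lies outside $N$, so some event of $\gamma$ holds its record at the time of every report. Hence $\gamma$ stays a nonmember. Finally, a pyramid that is erased while a member is neither sure nor dead, and so lies in $S$. This proves the first assertion.

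New pyramids belong to $N\subseteq U$. Suppose that an old pyramid $\gamma$ is woken because of $\delta$. Then $\delta\in S$ and $t_\delta\le\tau_\gamma$, where $\tau_\gamma$ has its old value. So $\delta$ is earlier than $\gamma$. Moreover, sure pyramids belong to the old MIS, so $\gamma$ has no sure neighbor earlier than $\delta$. When the labeling processes $\delta$, the pyramid $\gamma$ is therefore unprocessed and not dead. It is uncertain right afterwards, and so $\gamma\in U$.
\end{proof}

\begin{lem}\label{lem:time}
The system reaches the stable state of the new instance within $O\bigl(1+m+\sum_{\gamma\in S}|\gamma|\bigr)$ rounds.
\end{lem}
\begin{proof}
Consider first an insertion. A pyramid $\gamma\in N$ has the form $H\cdot B$, where $H$ is the union of the pyramids $H_s$ over its maximal steps $s$. These are valid, smaller than $\gamma$, and hosted in $\Gamma(B)$. So $B$ creates $\gamma$ within $O(1)$ rounds after they all exist. By induction on size, $\gamma$ is created and distributed within $O(|\gamma|)$ rounds. For a deletion, each component of the remaining events of $\gamma\in N$ contains a former neighbor of $A$, so all copies are erased within $O(|\gamma|)$ rounds. The surviving pyramids do not route through $A$. In both cases this work ends by a round $T_0=O(1+m)$.

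Call a pyramid \emph{settled} at round $T\ge T_0$ if from then on all its copies show its membership in the greedy MIS of the new instance. Erased pyramids are settled at $T_0$. By Lemmas~\ref{lem:greedy} and~\ref{lem:wake}, so are all pyramids outside $S$.

Let $\gamma$ be a valid pyramid of the new instance, and suppose that all earlier pyramids are settled at round $T$. If $\gamma$ is never awake, then every conflicting pyramid with clock at most $\tau_\gamma$ has the same membership before and after the change, so the old record of $\gamma$ is still correct. Otherwise, $\gamma$ was created or its waking was triggered by round $T$, since only earlier pyramids can wake it. Within $O(|\gamma|)$ further rounds, its host has final reports from all its events and has distributed the correct record.

We apply this to the members of $S$ in order of increasing clocks. All pyramids are then settled by round $T_0+O(\sum_{\gamma\in S}|\gamma|)$. Now apply it once more, to all pyramids simultaneously. The awake ones lie in $U$, so after $O(m)$ further rounds all records and copies are correct and no messages remain.
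\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
The stable output is that of Algorithm~\ref{alg:template}, so it is a history independent solution. Let
\[
\Lambda=\E[\lambda(N)]=\sum_{\gamma\in P_{\{A\}}}|\gamma|^2\,w(\gamma).
\]
The number of adjustments and the sum $\sum_{\gamma\in S}|\gamma|$ are both at most $\lambda(S)$, which has expectation $\Lambda$ by Lemma~\ref{lem:greedy}. The same lemma gives $\Pr[m\ge j]\le\Lambda/j^2$ for all $j\ge1$, so $\E[m]\le2\Lambda$. By Lemma~\ref{lem:time}, the expected number of rounds is $O(1+\Lambda)$.

It remains to bound $\Lambda$. Let $\eta=\eps/3$ and $q_B=(1+\eps)p_B$. We have $j^2=O(\eps^{-2})(1+\eta)^j$ for all $j$, and $(1+\eta)^2\le1+\eps$. Apply Lemma~\ref{lem:count} with $r_B=(1+\eta)p_B$, unit costs and slack $\eta$. By the monotonicity of $a_{\{A\}}$,
\[
\Lambda\le O(\eps^{-2})\sum_{\gamma\in P_{\{A\}}}w_r(\gamma)\le O(\eps^{-3})\,a_{\{A\}}(q).
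\]
In general $a_{\{A\}}(q)<1$. In the symmetric case, $a_{\{A\}}(q)\le2ep$ by the proof of Theorem~\ref{thm:main}(b).
\end{proof}

\section{History Independence}\label{sec:hi}

\paragraph{Motivation:} An algorithm is \emph{history independent}~\cite{CHK} if the distribution of its output depends only on the current instance. Ours has a stronger property: once the coins are fixed, the output itself is a function of the instance. An adversary therefore cannot steer the solution by inserting events and then deleting them.

One might hope to maintain the product distribution conditioned on being a solution. The phase transition of the hard-core model on trees~\cite{Kel} rules this out, as the following standard computation shows. For large $b$, its instances satisfy $ep(d+1)\le1$ with ample slack.

\begin{claim}\label{clm:gibbs}
For all integers $b\ge4$ and $h\ge1$, there are two instances that differ in one event, with $d\le2b$ and $p=O(b^{-2})$, such that every coupling of their conditional distributions disagrees on $\Omega(2^h/b^2)$ variables in expectation.
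\end{claim}
\begin{proof}
Let $\theta=2/b$. Put a bit on each vertex of the complete $b$-ary tree of depth $h$. A vertex with $j$ children has odds $\theta/(1-\theta)^{j+1}=O(1/b)$ of being $1$. For each edge, the bad event is that both endpoints are $1$. The conditional distribution is then the following Markov chain: the root, and each child of a $0$, is $1$ with probability $\theta$, while each child of a $1$ is $0$.

Now insert the event that the root and a new bit of mean $1/b$ are both $1$. This multiplies the odds of the root by $1-1/b$, so it moves the mean of the root by $\Omega(b^{-2})$. The transitions of the chain are unchanged. Hence the expected number of leaves that equal $1$ moves by $\Omega(b^{-2})(b\theta)^h=\Omega(2^h/b^2)$.
\end{proof}

\paragraph{Composability:} Any two instances $\cB$ and $\cB'$ that satisfy $ep(d+1)\le1$ are joined by deletions followed by insertions, and all intermediate instances satisfy the criterion too. The output does not depend on the route, so passing from $\cB$ to $\cB'$ costs at most $|\cB\triangle\cB'|$ expected adjustments. The instance may also be defined by the output of another dynamic algorithm that uses independent coins. Conditioned on those coins, the sequence of changes is oblivious, so the bounds apply and the expected costs multiply.

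\paragraph{Examples:} The following form of our result is convenient for applications. It counts changed variables and makes no reference to degrees.

\begin{corollary}\label{cor:var}
Suppose that in each instance, every variable $x$ satisfies
\begin{equation}\label{eq:var}
\sum_{B:\,x\in\vbl(B)}3^{|\vbl(B)|}\,p_B\le1 .
\end{equation}
Then a solution can be maintained history independently against an oblivious adversary, so that inserting or deleting any set of events that share a variable changes at most one variable in expectation.
\end{corollary}
\begin{proof}
Take $c_B=|\vbl(B)|$ and $\eps=1/2$ in Theorem~\ref{thm:general}. Then $q_B\le(3/2)^{c_B}p_B$, so the sum of $2^{c_B}q_B$ over the events of any variable is at most $1$. We verify Shearer's criterion by the induction behind the Gruber--Kunz condition~\cite{GK}. For a finite set $Y$ of variables, let $Z[Y]$ be the polynomial $Z$ of the events whose variables all lie in $Y$. We claim that $Z[Y]\ge Z[Y\setminus\{x\}]/2>0$ for $x\in Y$. Summing over the events with $x\in\vbl(B)\subseteq Y$, we obtain from~\eqref{eq:rec} and induction on $|Y|$ that
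\[
Z[Y]=Z[Y\setminus\{x\}]-\sum_Bq_B\,Z[Y\setminus\vbl(B)]\ge Z[Y\setminus\{x\}]\Bigl(1-\sum_B2^{c_B-1}q_B\Bigr)\ge\tfrac12Z[Y\setminus\{x\}].
\]
This applies to every subinstance, so $q$ satisfies Shearer's criterion.

Now let all events of $\cK$ contain $x$, and let $Y$ be the set of all variables of $\cB$. By Lemma~\ref{lem:heaps}, $Z_\cS=1/W(\cS)$ does not increase as $\cS$ grows. Hence $Z_{\cB\setminus\cK}\le Z[Y\setminus\{x\}]\le2Z_\cB$. So $a_\cK(q)\le1/2$, and Theorem~\ref{thm:general} gives the bound $1$.
\end{proof}

In the examples below, the maximum degree never exceeds $\Delta$, and the variables are colors drawn uniformly from a palette of size $Q$. The events created or destroyed by an edge change share a variable. Once~\eqref{eq:var} is checked, each edge change therefore causes at most one recoloring in expectation. In the first three examples, the same holds when a vertex is inserted or deleted together with all its edges.

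\textbf{Example 1: Hypergraph coloring.} In a $k$-uniform hypergraph with $k\ge2$, no edge may be monochromatic. The sum in~\eqref{eq:var} is at most $\Delta3^kQ^{1-k}$, so $Q\ge9\Delta^{1/(k-1)}$ suffices. For fixed $k$, complete hypergraphs need a palette of this order.

\textbf{Example 2: Star coloring.} The coloring must be proper, with no two-colored path on four vertices. A vertex lies on at most $2\Delta^3$ such paths, so the sum is at most $9\Delta/Q+162\Delta^3/Q^2$. Hence $Q\ge18\Delta^{3/2}$ suffices. Some graphs need $\Omega(\Delta^{3/2}/\sqrt{\log\Delta})$ colors~\cite{FRR}.

\textbf{Example 3: Nonrepetitive coloring.} No path on $2j$ vertices, for any $j\ge1$, may have the same color sequence on its two halves. A vertex lies on at most $j\Delta^{2j-1}$ paths with $2j$ vertices. For $Q\ge27\Delta^2$, the sum is at most $\sum_jj\Delta^{2j-1}(9/Q)^j\le\sum_jj3^{-j}<1$. Some graphs need $\Omega(\Delta^2/\log\Delta)$ colors~\cite{AGHR}. Here the constraints are not local in the graph, and a single edge change can insert exponentially many events.

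\textbf{Example 4: Acyclic edge coloring.} The edge coloring must be proper, with no two-colored cycle~\cite{AMR}. An edge lies on at most $\Delta^{2j-2}$ cycles of length $2j$. For $Q\ge24\Delta$, the sum is at most $18\Delta/Q+9\sum_{j\ge2}(3\Delta/Q)^{2j-2}\le3/4+1/7<1$. Any proper edge coloring of a graph of maximum degree $\Delta$ needs $\Delta$ colors.

\section{Discussion}

We have shown that the stability of random greedy carries over to the variable model of the local lemma. The reason is that Lemma~\ref{lem:greedy} holds on every graph, including a conflict graph whose degrees and correlations we cannot control.

The main open question is the update time. The expected number of new pyramids is small, but we do not know how to find them, or to scan the neighbors of the influenced pyramids, in expected time polynomial in $d$. A related question is whether the protocol can use few and short messages, as the MIS protocol of~\cite{CHK} does. It would also be interesting to obtain $O(1)$ rounds, uniformly in $d$, under $ep(d+1)\le1$ with no slack.

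Finally, our proof uses the fact that pairwise compatible pyramids are jointly compatible. For the lopsided local lemma, the natural notion of compatibility lacks this property. We do not know whether a single adjustment suffices there, or for the local lemma on random permutations.

\end{document}
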